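\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{deff}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Total variation universality for the unified CCA and F matrix model with nearly Gaussian entries: the sixth cumulant and data-dependent designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

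\begin{abstract}
Let $Z=T^{1/2}X$ be an $M_1\times N$ data matrix, where $T$ is positive definite and $X$ has i.i.d.\ standardized entries. Han, Pan and Yang proved a Tracy--Widom law for the largest eigenvalue of
$$\Omega=(ZU_2U_2^TZ^T)^{-1}ZU_1U_1^TZ^T$$
when the design $(U_1,U_2)$ is independent of $Z$. The spectrum of $\Omega$ involves $Z$ only through its row space. The strongest form of universality is therefore that this subspace is asymptotically uniform in total variation.

We decide when this happens if $M_1/N\to c\in(0,1)$ and the entries have density $\varphi e^{-\psi}$, where $\varphi$ is the normal density and $|\psi''|,|\psi'''|$ are at most a small absolute multiple of $\sqrt c$. The distance tends to zero if and only if the third, fourth and \emph{sixth} cumulants vanish. The fifth is unrestricted, and the order $\sqrt c$ cannot be improved. Within this class of laws, the same criterion decides whether the Tracy--Widom law extends to all invariant data-dependent designs that preserve the Gaussian null distribution. When it holds, no invariant test gains power from the non-Gaussian errors, asymptotically and on average over the direction of the signal.
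\end{abstract}

\section{Introduction}

Many procedures of multivariate analysis are calibrated under normality and then applied to non-normal data whose dimension is comparable with the sample size. Random matrix theory supports this practice by universality theorems, usually proved for one statistic at a time; see \cite{BS} for background. This paper asks when the Gaussian calibration is correct for all invariant statistics together.

For the largest root of a double Wishart problem, Johnstone \cite{J08} obtained the Tracy--Widom limit. Han, Pan and Zhang \cite{HPZ} extended it to non-Gaussian F matrices. Han, Pan and Yang \cite{HPY} then treated F matrices, canonical correlation analysis (CCA), MANOVA and the multivariate linear model through the single matrix
\begin{equation}\label{omega}
\Omega=(ZU_2U_2^TZ^T)^{-1}ZU_1U_1^TZ^T,\qquad Z=T^{1/2}X .
\end{equation}
Here $X$ is $M_1\times N$, and the \emph{design} consists of two matrices with $N$ rows satisfying
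\begin{equation}\label{design}
U_1^TU_1=I_{N_1},\qquad U_2^TU_2=I_{N-N_2},\qquad U_1^TU_2=0 .
\end{equation}
Their theorem needs two matching moments, finiteness of the higher ones, and a design independent of $X$. For CCA, Yang \cite{Y22} later weakened the moment assumption to a fourth order tail condition.

To see how much more could be true, let $\cV=\row(Z)=\row(X)\subset\R^N$ be the row space. The largest eigenvalue of $\Omega$ is
\begin{equation}\label{var}
\lambda_1=\max_{x\in\cV\setminus\{0\}}\frac{|U_1^Tx|^2}{|U_2^Tx|^2},
\end{equation}
and the other eigenvalues are also determined by $\cV$ and the design. More generally, a statistic is unchanged by all the maps $Z\mapsto AZ$ with $A$ invertible exactly when it is a function of $\cV$. We call such statistics \emph{invariant}. For Gaussian data, $\cV$ is uniformly distributed among subspaces of dimension $M_1$. The theorem of \cite{HPY} says that a function \eqref{var} chosen in advance cannot tell $\cV$ from a uniform subspace. The furthest it could be pushed is that no function can.

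We show that this is possible for non-Gaussian entries when $M_1$ is proportional to $N$. Among smooth laws in a fixed neighborhood of the normal law, it holds if and only if the cumulants satisfy
\begin{equation}\label{crit}
\kappa_3=\kappa_4=\kappa_6=0 .
\end{equation}
This has three consequences for such laws. First, \eqref{crit} is exactly what is needed to let the design depend on the data in an invariant way. Secondly, under \eqref{crit} the power of invariant tests is limited by their Gaussian power. Thirdly, in contrast with the four moment theorem for local eigenvalue statistics \cite{TV}, matching five Gaussian moments is neither sufficient nor necessary.

The closest results that we know are the following. For $M_1=N-1$, Nguyen and Vu \cite{NV} showed that a small power of $N$ coordinates of the normal vector to $\cV$ are asymptotically independent Gaussians. Bubeck and Ganguly \cite{BG} proved a total variation limit theorem for the off-diagonal part of $X^TX$ with log-concave entries. It requires $M_1\gg N^3$ up to logarithms, and there $\cV=\R^N$. For independent component analysis, Auddy and Yuan \cite{AY} found the sample complexity of estimation and proved lower bounds for low-degree algorithms. For data with a \emph{single} hidden non-Gaussian direction, the likelihood ratio can be controlled by a second moment calculation \cite{DKS,SBGG}.

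In our problem all $M_1$ directions are non-Gaussian, and the relative entropy of $X$ with respect to a Gaussian matrix is of order $N^2$. The main step is a contraction inequality for Fisher information that reduces $M_1$ directions to one. It shows that under \eqref{crit} a random rotation on the left leaves only $O(1/N)$ of this entropy.

Section \ref{main} states the results. Sections \ref{dep} and \ref{power} apply them to data-dependent designs and to power, and Section \ref{ex} gives explicit laws. The proof is outlined in Section \ref{app} and carried out in Sections \ref{upper}--\ref{far}.

\section{Main result on the row space}\label{main}

Throughout, $M_1/N\to c\in(0,1)$, and the entries of $X$ are real and i.i.d.\ with mean zero, variance one and a density $f$ that does not depend on $N$. We write $\kappa_j$ for their cumulants and $\varphi$ for the standard normal density. The matrix $G$ has the same size as $X$ and i.i.d.\ $N(0,1)$ entries, and $O$ is a Haar orthogonal matrix independent of $X$. Distances between random objects are distances between their laws. Set
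$$d_N=\TV(\row(X),\row(G))=\sup_A\big|\Prob(\row(X)\in A)-\Prob(\row(G)\in A)\big| .$$

\begin{cond}\label{cond}
The density is $f=\varphi e^{-\psi}$, where $\psi\in C^3(\R)$ satisfies $|\psi''|\le\ep$ and $|\psi'''|\le\ep$ for some $0<\ep\le1/4$.
\end{cond}

\begin{thm}\label{thm1}
There are absolute constants $\ep_0,C>0$ such that the following holds under Condition \ref{cond} with $\ep\le\ep_0\sqrt c$.
\begin{itemize}
\item[(i)] If $\kappa_3=\kappa_4=\kappa_6=0$, then for all large $N$,
$$d_N\le \TV(OX,G)\le CM_1^{-1/2}.$$
\item[(ii)] If $\kappa_3=\kappa_4=0$ and $\kappa_6\ne0$, then $0<\liminf d_N\le\limsup d_N<1$.
\item[(iii)] If $\kappa_3\ne0$ or $\kappa_4\ne0$, then $d_N\to1$.
\end{itemize}
\end{thm}

The next result shows that moment conditions cannot replace closeness to the normal law. Let $\cW_1$ and $\cW_2$ denote the Wasserstein distances for the Euclidean metric.

\begin{thm}\label{thm2}
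If $\cW_1(f,\varphi)>4\sqrt c$, then $d_N\to1$. Condition \ref{cond} is not needed here.
\end{thm}

\begin{rmk}
The two theorems match up to a constant factor: Section \ref{ex} gives laws satisfying \eqref{crit} for which $\ep$ and $\cW_1(f,\varphi)$ are comparable. We do not identify the best constant, nor the limit of $d_N$ in case (ii).
\end{rmk}

\begin{rmk}
The main content of Theorem \ref{thm1} lies in the upper bounds. Part (iii) uses uncentered versions of Mardia's skewness and kurtosis \cite{M70}, and the lower bound in (ii) uses the third moment of the leverages. Theorem \ref{thm2} is a projection pursuit argument in the spirit of \cite{BKN}.
\end{rmk}

\begin{rmk}
The upper bounds allow an unknown mean. If $Z=T^{1/2}X+\mu\mathbf 1_N^T$, the row space of the centered data is a function of $\row(X)$. Part (i) also shows that $X^TX$ is close in total variation to the singular Wishart matrix $G^TG$.
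\end{rmk}

\section{Unified matrix with data-dependent designs}\label{dep}

In this section $N_1\le N_2$, $\liminf N_1/N>0$ and $\limsup(M_1+N_2)/N<1$. Theorem 2.1 of \cite{HPY} provides constants $\mu_N,\sigma_N$ such that
\begin{equation}\label{TW}
\Prob\big(\sigma_NN_1^{2/3}(\lambda_1-\mu_N)\le s\big)\to F_1(s)
\end{equation}
for entries with all moments finite and designs independent of $X$. Here $F_1$ is the type-1 Tracy--Widom distribution function.

\begin{deff}
An \emph{invariant design} is a pair satisfying \eqref{design} that is a measurable function of $\cV$ and of a random element independent of $X$. It is \emph{exact} if, for Gaussian $X$, the variable \eqref{var} has the same law as under a deterministic design.
\end{deff}

Invariant designs arise when observations are screened by Mahalanobis distance, or when regressors are selected by Wilks' statistic. The null law of $\lambda_1$ is then still free of $T$, so it can be simulated from Gaussian data. Since $\lambda_1$ is a randomized function of $\cV$, the error of this calibration is at most $d_N$. The same bound holds for the joint law of all eigenvalues over any number of designs.

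Every design independent of $X$ is exact. Exact designs are thus a natural class to which \eqref{TW} might extend.

\begin{coro}\label{cor1}
Under the assumptions of Theorem \ref{thm1},
$$\sup_{\text{exact designs}}\ \sup_s\Big|\Prob\big(\sigma_NN_1^{2/3}(\lambda_1-\mu_N)\le s\big)-F_1(s)\Big|=d_N+o(1).$$
Hence \eqref{TW} holds for every sequence of exact designs if and only if $\kappa_3=\kappa_4=\kappa_6=0$.
\end{coro}

\begin{proof}
The upper bound follows from the preceding discussion and the Gaussian case of \eqref{TW}, which is uniform in $s$.

For the lower bound, suppose $d_N>0$. Choose $A$ with $\Prob(\cV\in A)=\alpha+d_N$, where $\alpha=\Prob(\row(G)\in A)$. Since $f>0$, the two laws are equivalent, so $0<\alpha<1$. Fix a deterministic design $(U_1^0,U_2^0)$, and let $\lambda^0(V)$ be the value of \eqref{var} for this design and a subspace $V$. For uniform $V$ this is the largest root of a double Wishart problem and has a continuous law. So there is $t$ with $\Prob(\lambda^0(V)>t)=\alpha$.

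Independently of $X$, draw uniform subspaces $V_+$ and $V_-$ conditioned on $\lambda^0>t$ and on $\lambda^0\le t$, respectively. Put $V'=V_+$ if $\cV\in A$, and $V'=V_-$ otherwise. Choose measurably an orthogonal $R$ with $RV'=\cV$, and set $U_j=RU_j^0$. This design is invariant, and $\lambda_1=\lambda^0(V')$. For Gaussian data $V'$ is uniform, so the design is exact. For data with density $f$, we have $\Prob(\lambda_1>t)=\alpha+d_N$.
\end{proof}

\section{Invariant tests in CCA, MANOVA and the linear model}\label{power}

Consider alternatives of the form $Z=T^{1/2}(X+M)$. In MANOVA and the linear model, $M$ is a coefficient matrix times the matrix of group indicators or regressors. Linear alternatives in CCA take the same form after conditioning on the second sample.

When $X+M$ itself is observed, applying the score of $f$ to each entry can improve on the largest eigenvalue; see \cite{PWBM,JCL}. One may ask whether an invariant test tuned to $f$ can gain in a similar way.

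\begin{coro}\label{cor2}
In case (i) of Theorem \ref{thm1}, for all large $N$, every deterministic $M_1\times N$ matrix $M$ and every measurable test $\phi$ with values in $[0,1]$,
$$\Big|\int\E\,\phi(\row(X+RM))\,dR-\E\,\phi(\row(G+M))\Big|\le CM_1^{-1/2},$$
where $dR$ is Haar measure on the orthogonal group of order $M_1$.
\end{coro}

\begin{proof}
We have $\row(X+RM)=\row(R^TX+M)$, and $R^TX$ has the law of $OX$.
\end{proof}

Taking $M=0$ shows that the test has asymptotically the same size under both error laws. Its power under $f$, in the least favorable direction $R$, is therefore asymptotically no larger than that of an invariant test of the same size with Gaussian errors. The rank and strength of $M$ are arbitrary.

\section{Examples}\label{ex}

Fix a smooth even probability density $w$ with compact support. For $m\ge3$ and small $\eta>0$, let
$$f_{m,\eta}=\varphi+(-1)^m\eta\,w^{(m)} .$$
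This is a density satisfying Condition \ref{cond} with $\ep=C_{m,w}\eta$. Integration by parts shows that its moments of order less than $m$, and of order $m+1$, are Gaussian, while $\kappa_m=m!\,\eta$. Also, $\cW_1(f_{m,\eta},\varphi)=\eta\int|w^{(m-1)}|$.

\begin{description}
\item[(1).] For $m=5$, criterion \eqref{crit} holds although $\kappa_5\ne0$. There are $c_1,c_2>0$, depending only on $w$, such that $d_N\to1$ if $c\le c_1\eta^2$ and $d_N\to0$ if $c_2\eta^2\le c<1$. Thus the order $\sqrt c$ in Theorem \ref{thm1} is optimal.
\item[(2).] For $m=6$, the first five moments are Gaussian. Nevertheless, for every $c$ and all small $\eta$, some sequence of exact designs violates \eqref{TW}.
\item[(3).] For even $m\ge8$, fixed $c$ and small $\eta$, Theorem \ref{ent} below and Pinsker's inequality give $d_N=O(N^{(6-m)/4})$. So a fixed non-Gaussian law can achieve any prescribed polynomial accuracy.
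\end{description}

\section{Appendix}\label{app}

\subsection{Outline of the proof of Theorem \ref{thm1}}

The matrix $Y=OX$ has the same row space as $X$. We bound its Fisher information $I_p$ relative to the Gaussian law, letting the number $p$ of rows vary. By exchangeability, the score of $Y$ is $p$ times an average under the conditional law of one column of $O$.

We compare this conditional law with the one that arises when only one row is non-Gaussian, evaluated at a Gaussian matrix coupled to $Y$. The other $p-1$ rows change the score on the sphere by a vector whose mean square is exactly $I_{p-1}$. The coupling costs at most $I_p$. Both errors reach the score of $Y$ multiplied by a small factor, which gives
$$I_p\le\tfrac13I_{p-1}+Cp^2\times(\text{a one-direction quantity})+(\text{an exponentially small term}).$$
The one-direction quantity has an explicit Hermite expansion, and this is where \eqref{crit} appears. Removing one coordinate and exploiting convexity of a Gibbs measure is an idea from the cavity method \cite{Tal}.

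\subsection{Entropy bound}

\begin{thm}\label{ent}
Assume Condition \ref{cond} with $\ep\le\ep_0\sqrt c$. Let $a\ge4$ be even and $b\ge3$ be odd. Suppose that $\kappa_j=0$ for all even $j$ with $4\le j<a$ and all odd $j$ with $3\le j<b$. Then for all large $N$, the relative entropy satisfies
\begin{equation}\label{entb}
\KL(OX\,\|\,G)\le C_{a,b}\big(M_1^{3-a/2}+M_1^{4-b}\big).
\end{equation}
\end{thm}

Taking $(a,b)=(8,5)$ and applying Pinsker's inequality proves Theorem \ref{thm1}(i). Taking $(a,b)=(6,5)$ and applying the Bretagnolle--Huber inequality $\TV\le1-\frac12e^{-\KL}$ proves the upper bound in (ii).

\section{Entropy bound (\ref{entb})}\label{upper}

In this section $X$, $Y$ and $G$ are $p\times N$, where $M_1/2\le p\le M_1$ and $N$ is large. Put
$$\theta=\ep\sqrt{N/p},\qquad\text{so that}\qquad \ep\le\theta\le2\ep_0 .$$
The letter $C$ denotes absolute constants, which remain valid when $\ep_0$ is decreased. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\sigma$ for the uniform law on the unit sphere of $\R^p$. Let $\Psi(x)=\sum_\mu\psi(x_\mu)$ for $x\in\R^N$, and let $\psi'$ act entrywise.

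For a random vector $u$, define
$$[u]=\sup_{|v|=1}\big(\E\langle v,u\rangle^2\big)^{1/2}.$$
A subscript will indicate the underlying law. For a deterministic matrix $A$ and another random vector $u'$, working one row or column at a time gives
\begin{equation}\label{weak}
\E|Au|^2\le[u]^2\|A\|_F^2,\qquad \|\E\,u(u')^T\|_F\le[u]\,(\E|u'|^2)^{1/2}.
\end{equation}

Since $\int f'=\int xf=0$, we have $\int\psi'f=0$. Hence $|\psi'(0)|\le\ep\int|x|f\le\ep$, and so $|\psi'(x)|\le\ep(1+|x|)$. The normalization of $f$ now gives $e^{-\psi(x)}\le Ce^{\ep|x|+\ep x^2/2}$. It follows that $f(x)\le Ce^{-x^2/4}$, that $e^{-\psi}\in L^2(\varphi)$, and that
\begin{equation}\label{chi}
\chi:=\int(\psi'e^{-\psi})^2\varphi\le C\ep^2 .
\end{equation}
We take $\ep_0$ small enough that $N\chi\le p/4$. Note also that the entries of $\psi'(X)$ are centered, with subgaussian norm at most $C\ep$.

We use the theorems of Bakry--\'Emery and Otto--Villani \cite{BGL,OV} in the following form. Let $\nu\propto e^{-\Phi}$ be a probability measure on a sphere or a Euclidean space, with $\mathrm{Ric}+\mathrm{Hess}\,\Phi\ge k>0$. Then $\Var_\nu(g)\le k^{-1}\int|\nabla g|^2d\nu$, and
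\begin{equation}\label{OV}
\frac k2\,\cW_2(\pi,\nu)^2\le\KL(\pi\|\nu)\le\frac1{2k}\int\Big|\nabla\log\frac{d\pi}{d\nu}\Big|^2d\pi .
\end{equation}
The standard concentration inequalities used below can be found in \cite{BLM,Ver}.

\subsection{One non-Gaussian direction}

For a $p\times N$ matrix $G$, define
$$\ell(G)=\int e^{-\Psi(G^To)}\sigma(do),\qquad \nu_G(do)=\frac{e^{-\Psi(G^To)}}{\ell(G)}\,\sigma(do).$$
Then
\begin{equation}\label{score1}
\nabla\log\ell(G)=-\int o\,\psi'(G^To)^T\,\nu_G(do).
\end{equation}
Call $G$ \emph{tame} if $\|G\|\le3\sqrt N$ and $\nu_G$ satisfies the curvature bound above with $k=p/2$.

\begin{lem}\label{tame}
If $\ep_0$ is small enough, a standard Gaussian matrix $G$ is tame with probability at least $1-Ce^{-p/2}$.
\end{lem}

\begin{proof}
The norm bound fails with probability at most $e^{-N/2}$. Let $g_\mu$ be the columns of $G$, and let $U=(o,v)$ be a $p\times2$ isometry. The spherical Hessian of $\Psi(G^To)$ in direction $v$ equals $\ep\Sigma(U)$, where
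$$\Sigma(U)=\sum_{\mu=1}^NH(U^Tg_\mu),\qquad H(s,t)=\ep^{-1}\big(\psi''(s)t^2-s\psi'(s)\big).$$
Gaussian integration by parts gives $\E\Sigma(U)=0$. Condition \ref{cond} gives $|H(z)|+|\nabla H(z)|\le C(1+|z|^2)$. The sphere has Ricci curvature $p-2$, and $\ep\sqrt{Np}=\theta p$. It therefore suffices to prove $\sup_U|\Sigma(U)|\le C\sqrt{Np}$.

Suppose $\|U-U'\|_F\le\delta$. For a standard Gaussian vector $g$, put $\Delta=H(U^Tg)-H(U'^Tg)$ and $Q=1+|U^Tg|^2+|U'^Tg|^2$. Then $|\Delta|\le CQ\min(1,|(U-U')^Tg|)$. By Cauchy--Schwarz, $\E|\Delta|^m\le\delta^2C^mm!$ for $m\ge2$. Bernstein's inequality yields
$$\Prob\big(|\Sigma(U)-\Sigma(U')|>C(\delta\sqrt{Nu}+u)\big)\le2e^{-u}.$$
The same bound holds for $\Sigma(U)$ alone, with $\delta=1$.

Let $J=1+\lceil\log_2(N/p)\rceil$. For $1\le j\le J$, take a $2^{-j}$-net $\mathcal N_j$ of the isometries with at most $e^{Cjp}$ points. Apply the last bounds to the points of $\mathcal N_1$, and to each point of $\mathcal N_j$ paired with its nearest point in $\mathcal N_{j-1}$, taking $u$ to be a large multiple of $jp$. With probability at least $1-Ce^{-p}$,
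\begin{equation}\label{chain}
\max_{U\in\mathcal N_J}|\Sigma(U)|\le C\sum_{j\le J}\big(2^{-j}\sqrt{jNp}+jp\big)\le C\big(\sqrt{Np}+J^2p\big).
\end{equation}

It remains to pass from the net to all isometries. Considering separately the cases $|z|^2>4J$, $|z'-z|>1$ and the remaining one, we find
$$|H(z')-H(z)|\le C\big(J|z'-z|+|z'-z|^2+|z|^2\mathbf 1\{|z|^2>4J\}\big).$$
Take $z=U^Tg_\mu$ and $z'=U'^Tg_\mu$, where $U\in\mathcal N_J$ and $\|U'-U\|_F\le2^{-J}\le p/N$, and sum over $\mu$. When $\|G\|\le3\sqrt N$, the first two terms contribute at most $CJp$. For the third, a standard Gaussian $z\in\R^2$ satisfies
$$\E\exp\big(\tfrac14|z|^2\mathbf 1\{|z|^2>4J\}\big)\le1+2e^{-J}\le e^{2p/N}.$$
By Markov's inequality and a union bound, the third term contributes at most $CJp$ for all $U\in\mathcal N_J$, with probability at least $1-e^{-p}$. Since $J^2p\le C\sqrt{Np}$, the claim follows from \eqref{chain}.
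\end{proof}

The next lemma is deterministic.

\begin{lem}\label{comp}
Let $G$ be tame and let $Y$ be any $p\times N$ matrix. Let $\pi$ be a probability measure on the sphere with density proportional to $\exp(-\Psi(Y^To)+h(o))$, where $h\in C^1$. Put
$$\alpha=[o]_\pi,\qquad\beta=[\psi'(Y^To)]_\pi,\qquad s^2=\int|\nabla h|^2d\pi,\qquad D=\|Y-G\|_F .$$
Then $\cW=\cW_2(\pi,\nu_G)$ satisfies
\begin{equation}\label{c1}
\cW\le\frac2p\Big(s+(\beta+3\ep\sqrt N\alpha)D\Big),
\end{equation}
and
\begin{equation}\label{c2}
\Big\|\int o\,\psi'(Y^To)^T\pi(do)+\nabla\log\ell(G)\Big\|_F\le\beta\cW+\ep\,[o]_{\nu_G}\big(\alpha D+3\sqrt N\,\cW\big).
\end{equation}
\end{lem}

\begin{proof}
The spherical gradient of $\log(d\pi/d\nu_G)$ is the tangential part of
$$\nabla h-(Y-G)\psi'(Y^To)-G\big(\psi'(Y^To)-\psi'(G^To)\big).$$
The function $\psi'$ is $\ep$-Lipschitz. By \eqref{weak}, the three terms have $L^2(\pi)$ norms at most $s$, $\beta D$ and $3\ep\sqrt N\alpha D$. Now \eqref{OV} gives \eqref{c1}.

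Let $(o,o')$ be an optimal coupling of $\pi$ and $\nu_G$. By \eqref{score1}, the matrix in \eqref{c2} equals
$$\E\,(o-o')\psi'(Y^To)^T+\E\,o'\big(\psi'(Y^To)-\psi'(G^To')\big)^T .$$
Apply \eqref{weak} to both terms, using $|Y^To-G^To'|\le|(Y-G)^To|+3\sqrt N|o-o'|$ in the second.
\end{proof}

\begin{lem}\label{reg}
Let $G$ be a standard Gaussian matrix. Under the assumptions of Theorem \ref{ent},
\begin{equation}\label{second}
\E\|\nabla\ell(G)\|_F^2\le C_{a,b}\big(p^{1-a/2}+p^{2-b}\big).
\end{equation}
Moreover, with probability at least $1-Ce^{-p/2}$,
\begin{equation}\label{regular}
G\text{ is tame},\qquad[o]_{\nu_G}\le Cp^{-1/2},\qquad\ell(G)\ge1/C .
\end{equation}
\end{lem}

\begin{proof}
We start with the usual second moment calculation; compare \cite{DKS,SBGG}. Let $k_j$ be the expectation under $f$ of the $j$th monic Hermite polynomial. As formal series,
$$\sum_{j\ge0}\frac{k_jt^j}{j!}=\exp\Big(\sum_{j\ge3}\frac{\kappa_jt^j}{j!}\Big).$$
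For standard normal variables $z,z'$ with correlation $\rho$,
$$\E\,e^{-\psi(z)-\psi(z')}=K(\rho):=1+\sum_{j\ge3}\frac{k_j^2}{j!}\rho^j,\qquad
\E\,\psi'(z)\psi'(z')e^{-\psi(z)-\psi(z')}=K'(\rho).$$
In particular $K'(1)=\chi$, so $|K(\rho)|\le e^{\chi\rho^2}$ and $|K'(\rho)|\le\chi\rho^2$. Split $K-1=K_e+K_o$ into even and odd parts, and let $a'=\min(a,2b)$. The assumption on the cumulants gives
$$|K_e(\rho)|,\ |\rho K_e'(\rho)|\le\chi|\rho|^{a'},\qquad|K_o(\rho)|,\ |\rho K_o'(\rho)|\le\chi|\rho|^{b}.$$
Consequently, for $n\le N$, the odd part of $K^n$ is at most $N\chi|\rho|^be^{N\chi\rho^2}$ in absolute value.

Now let $\rho$ be the inner product of two independent points with law $\sigma$. Its density is even and bounded by $C\sqrt p\,e^{-(p-3)\rho^2/2}$. As $N\chi\le p/4$, we get $\E|\rho|^me^{N\chi\rho^2}\le C_mp^{-m/2}$. Writing the squared norm as a double integral and using independence of the columns of $G$,
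\begin{align*}
\E\|\nabla\ell(G)\|_F^2&=N\,\E\big[\rho K'(\rho)K(\rho)^{N-1}\big]\\
&\le\E\big[\big(N\chi|\rho|^{a'}+(N\chi)^2|\rho|^{2b}\big)e^{N\chi\rho^2}\big].
\end{align*}
In the term containing the odd function $\rho K_o'(\rho)$, we replaced $K^{N-1}$ by its odd part. This proves \eqref{second}.

The choice $(a,b)=(4,3)$ is always allowed. It gives $\Var\ell(G)\le\E\|\nabla\ell(G)\|_F^2\le C/p$, while $\E\ell(G)=1$. In the same way,
\begin{align*}
\E\Big|\ell(G)\int o\,d\nu_G\Big|^2&=\E\big[\rho K(\rho)^N\big]\le C/p,\\
\E\Big|\ell(G)\int\psi'(G^To)\,d\nu_G\Big|^2&=N\,\E\big[K'(\rho)K(\rho)^{N-1}\big]\le C .
\end{align*}
For tame $G$ and unit vectors $v$, the Poincar\'e inequality for $\nu_G$ bounds the variances of $\langle v,o\rangle$ and $\langle v,\psi'(G^To)\rangle$ by $2/p$ and $18\theta^2$. By Markov's inequality and Lemma \ref{tame}, there is thus a set $\mathcal A$ of Gaussian measure at least $1/2$ whose elements $G_0$ satisfy
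$$\ell(G_0)\ge\tfrac12,\qquad\|\nabla\log\ell(G_0)\|_F\le\frac C{\sqrt p},\qquad[o]_{\nu_{G_0}}\le\frac C{\sqrt p},\qquad[\psi'(G_0^To)]_{\nu_{G_0}}\le C .$$

By Gaussian isoperimetry and Lemma \ref{tame}, with probability at least $1-Ce^{-p/2}$ the matrix $G$ is tame and $\|G-G_0\|_F\le\sqrt p$ for some $G_0\in\mathcal A$. Applying \eqref{c1} with $Y=G_0$ and $h=0$ gives
$$[o]_{\nu_G}\le[o]_{\nu_{G_0}}+\cW_2(\nu_{G_0},\nu_G)\le Cp^{-1/2}.$$
Finally, Jensen's inequality under $\nu_{G_0}$ and Taylor's formula for $\Psi$ give
$$\log\frac{\ell(G)}{\ell(G_0)}\ge\langle\nabla\log\ell(G_0),G-G_0\rangle-\frac\ep2[o]_{\nu_{G_0}}^2\|G-G_0\|_F^2\ge-C .$$
This proves \eqref{regular}.
\end{proof}

\subsection{Removing one row}

Let $Y=OX$. Write $o_1,\dots,o_p$ for the columns of $O$, and $x_i=Y^To_i$ for the rows of $X$. Relative to the product of Haar and Gaussian measure, $(O,Y)$ has density $\exp(-\sum_i\Psi(Y^To_i))$. Hence $Y$ has density
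$$L_p(Y)=\int\exp\Big(-\sum_{i=1}^p\Psi(Y^To_i)\Big)dO$$
relative to Gaussian measure. This function is positive, of class $C^3$, and invariant under orthogonal transformations on the left. Define
$$I_p=\E\|\nabla\log L_p(Y)\|_F^2 .$$

Given $Y$, the columns $o_i$ are exchangeable. Let $\pi_Y$ be their common conditional law. Differentiation gives
\begin{equation}\label{score}
\nabla\log L_p(Y)=-\E[O\psi'(X)\mid Y]=-p\int o\,\psi'(Y^To)^T\pi_Y(do).
\end{equation}
By Jensen's inequality, for every $p\le N$,
\begin{equation}\label{apriori}
I_p\le\big(\E\|\nabla\log L_p(Y)\|_F^4\big)^{1/2}\le\big(\E\|\psi'(X)\|_F^4\big)^{1/2}\le C\ep^2N^2 .
\end{equation}

Let $R_o$ be any $p\times(p-1)$ isometry onto $o^\perp$. Integrating out $o_1,\dots,o_{p-1}$ shows that $\pi_Y$ has the form required in Lemma \ref{comp}, with
$$h(o)=\log L_{p-1}(R_o^TY).$$
By invariance, $h$ does not depend on the choice of $R_o$. That choice can be made smoothly near any point, so $h\in C^1$. Let $\alpha(Y),\beta(Y),s(Y)$ be the quantities of Lemma \ref{comp} for $\pi=\pi_Y$.

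\begin{lem}\label{cav}
We have $\alpha(Y)=p^{-1/2}$ and $\E\,s(Y)^2=I_{p-1}$. Moreover, $\beta(Y)\le C\theta$ with probability at least $1-CNe^{-N/2}$.
\end{lem}

\begin{proof}
Exchangeability gives $\int oo^Td\pi_Y=p^{-1}\E[OO^T\mid Y]$, which is $p^{-1}$ times the identity. Similarly,
$$\beta(Y)^2\le p^{-1}\E\big[\|\psi'(X)\|^2\mid Y\big].$$
By the norm bound for matrices with independent centered subgaussian entries \cite[Theorem 4.4.5]{Ver}, the event $\mathcal B=\{\|\psi'(X)\|>C\ep\sqrt N\}$ has probability at most $2e^{-N}$. With \eqref{apriori}, this gives $\E\|\psi'(X)\|^2\mathbf 1_{\mathcal B}\le C\ep^2N^2e^{-N/2}$. So $\E[\|\psi'(X)\|^2\mathbf 1_{\mathcal B}\mid Y]\le\ep^2N$ outside an event of probability $CNe^{-N/2}$. The bound on $\beta$ follows.

To compute $\nabla h$, take a unit vector $v\perp o$ and rotate both $o$ and $R_o$ by $\exp(t(vo^T-ov^T))$. At $t=0$ the derivative of $o$ is $v$, and that of $R_o^TY$ is $-R_o^Tv\,o^TY$. Therefore
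$$\nabla h(o)=-R_o\,(\nabla\log L_{p-1})(R_o^TY)\,Y^To .$$
Evaluate this at $o=o_p$ with $R_o=(o_1,\dots,o_{p-1})$. Then $Y^To=x_p$, and $R_o^TY$ is the matrix $X^-$ formed by the first $p-1$ rows of $X$. The vector $x_p$ is isotropic and independent of $X^-$, so
$$\E\,s(Y)^2=\E\big|\nabla\log L_{p-1}(X^-)\,x_p\big|^2=\E\|\nabla\log L_{p-1}(X^-)\|_F^2=I_{p-1}.$$
The last equality holds because the norm of the gradient is invariant under orthogonal transformations on the left.
\end{proof}

\subsection{Proof of Theorem \ref{ent}}

By \eqref{OV} for Gaussian measure, we can couple $Y$ with a standard Gaussian matrix $G$ so that $D=\|Y-G\|_F$ satisfies $\E D^2\le I_p$. Let $\mathcal E$ be the event that \eqref{regular} holds and $\beta(Y)\le C\theta$. By Lemmas \ref{reg} and \ref{cav}, $\Prob(\mathcal E^c)\le CNe^{-p/2}$.

On $\mathcal E$, inequality \eqref{c1} gives $\cW_2(\pi_Y,\nu_G)\le Cp^{-1}(s(Y)+\theta D)$. Inserting this into \eqref{c2} and using \eqref{score}, we obtain
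$$\|\nabla\log L_p(Y)-p\nabla\log\ell(G)\|_F\le C\theta\,(s(Y)+D).$$
On $\mathcal E$ we also have $\|\nabla\log\ell(G)\|_F\le C\|\nabla\ell(G)\|_F$. On $\mathcal E^c$ we use Cauchy--Schwarz and \eqref{apriori}. Altogether,
$$I_p\le C\theta^2(I_{p-1}+I_p)+Cp^2\,\E\|\nabla\ell(G)\|_F^2+CN^3e^{-p/4}.$$
Now fix $\ep_0$ so small that $C\theta^2\le1/4$. Since $I_p$ is finite, \eqref{second} yields
$$I_p\le\tfrac13I_{p-1}+C_{a,b}\big(M_1^{3-a/2}+M_1^{4-b}\big)+CN^3e^{-M_1/8},\qquad M_1/2\le p\le M_1 .$$
Iterate over this range of $p$. By \eqref{apriori}, the initial value contributes at most $CN^23^{-M_1/2}$. Hence $I_{M_1}\le C_{a,b}(M_1^{3-a/2}+M_1^{4-b})$ for large $N$. Finally, $\KL(OX\|G)\le I_{M_1}/2$ by \eqref{OV}. \qed

\section{Lower bounds in Theorem \ref{thm1}}\label{lower}

From now on $p=M_1$, and constants may depend on $c$ and $f$. We write $\xi=O_*(r_N)$ if $(\E|\xi|^m)^{1/m}\le C_mr_N$ for each fixed $m$ and all large $N$. Let $P=X^T(XX^T)^{-1}X$ be the projection onto $\cV$, and let $q_\mu=P_{\mu\mu}-p/N$. Consider the invariant statistics
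$$S_3=\sum_{\mu\ne\nu}P_{\mu\nu}^3,\qquad S_4=\sum_\mu q_\mu^2,\qquad S_6=N\sum_\mu q_\mu^3 .$$

\begin{lem}\label{stat}
Assume Condition \ref{cond}. There are constants $e_4,e_6$, depending only on $c$, such that
$$\E S_3\to\kappa_3^2\,c(1-c)^3,\qquad\E S_4\to e_4+\kappa_4\,c(1-c)^2,$$
and, if $\kappa_3=\kappa_4=0$,
$$\E S_6\to e_6+\kappa_6\,c(1-c)^3 .$$
Moreover, $\Var S_3+\Var S_4=O(1/N)$ and $\Var S_6=O(1)$.
\end{lem}

The lemma applies to Gaussian entries too, so Chebyshev's inequality proves Theorem \ref{thm1}(iii). Writing $\E_0$ for the Gaussian expectation, Cauchy--Schwarz gives
$$|\E S_6-\E_0S_6|^2\le2d_N\,(\E S_6^2+\E_0S_6^2).$$
This proves the lower bound in (ii).

\begin{proof}[Proof of Lemma \ref{stat}]
We use two standard tools. For a vector $\xi$ with i.i.d.\ entries of density $f$, we have $\xi^TA\xi-\tr A=O_*(\|A\|_F)$ by \cite[Lemma B.26]{BS}, and likewise for bilinear forms in two independent such vectors. Also, $X$ is uniformly log-concave, so the Poincar\'e inequality gives $\E|g-\E g|^m\le C_m\E|\nabla g|^m$ for $m\ge2$. We apply this to functions that are smooth off the set of rank-deficient matrices, which almost every line misses.

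\emph{Step 1: the inverse Gram matrix.} Let $\xi_\mu$ be the columns of $X$. For $l\in\{0,1,2\}$, put $B=(\sum_{\mu>l}\xi_\mu\xi_\mu^T)^{-1}$. We claim that
\begin{equation}\label{B}
\|B\|=O_*(N^{-1}),\qquad B_{ij}=\frac{\delta_{ij}}{N-p}+O_*(N^{-3/2}),\qquad\tr B-\E\tr B=O_*(N^{-1}).
\end{equation}
By the least singular value bound of \cite{RV}, $\|B\|\le C/N$ outside an event of exponentially small probability. Further, $1/B_{ii}$ is the squared distance from row $i$ of $(\xi_\mu)_{\mu>l}$ to the span of the other rows. The projection of that row onto any fixed subspace of dimension $2m+1$ is isotropic and log-concave, so its density is bounded by $C_m$. Thus $\E B_{ii}^m\le C_m$, and $\|B\|\le\tr B=O_*(N)$. These two facts give the first claim.

The distance formula also gives $1/B_{ii}=N-p+O_*(\sqrt N)$. For $i\ne j$, inverting a $2\times2$ Schur complement gives $|B_{ij}|\le\|B\|^2|x_i^T\Pi x_j|$. Here $x_i,x_j$ are the two rows, and $\Pi$ projects onto the orthogonal complement of the remaining ones. This proves the second claim. The third follows from $|\nabla\tr B|=2(\tr B^3)^{1/2}$.

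The Marchenko--Pastur law and \eqref{B} show that $N^{j-1}\tr B^j\to b_j$ in every $L^m$, for $j=1,2,3$. The limits depend only on $c$, and $b_1=c/(1-c)$.

\emph{Step 2: the diagonal of $P$.} Take $l=1$. Then $P_{11}=r(\xi_1^TB\xi_1)$, where $r(z)=z/(1+z)$ has bounded derivatives on $[0,\infty)$. Put
$$\bar z=\E\tr B,\qquad\Delta_0=\xi_1^TB\xi_1-\tr B,\qquad\Delta_1=\tr B-\bar z,\qquad\Delta=\Delta_0+\Delta_1=O_*(N^{-1/2}).$$
Exchangeability gives $\E q_1=0$. Hence
\begin{equation}\label{q}
q_1=r'(\bar z)\Delta+\tfrac12r''(\bar z)(\Delta^2-\E\Delta^2)+O_*(N^{-3/2}),\qquad r'(\bar z)\to(1-c)^2 .
\end{equation}
Since $\E[\Delta_0^2\mid B]=2\tr B^2+\kappa_4\sum_iB_{ii}^2$, we obtain
$$\E S_4=N\E q_1^2\to(1-c)^4\big(2b_2+\kappa_4\,c(1-c)^{-2}\big).$$

Suppose now that $\kappa_3=\kappa_4=0$. The moment--cumulant formula gives
$$\E[\Delta_0^3\mid B]=8\tr B^3+\kappa_6\sum_iB_{ii}^3,\qquad\E[\Delta_0^4\mid B]=12(\tr B^2)^2+O_*(N^{-3}).$$
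The remainder in the second formula is a linear combination of $\tr B^4$, $\sum_iB_{ii}^2(B^2)_{ii}$ and $\sum_iB_{ii}^4$. The variable $\Delta_1=O_*(N^{-1})$ is centered, and $N\E[\Delta_0^2\mid B]\to2b_2$ in $L^2$. Therefore $\E\Delta_1\Delta_0^2=o(N^{-2})$. It follows that
$$N^2\E\Delta^3\to8b_3+\kappa_6\,c(1-c)^{-3},\qquad N^2\Var(\Delta^2)\to8b_2^2 .$$
By \eqref{q},
$$\E q_1^3=r'(\bar z)^3\,\E\Delta^3+\tfrac32r'(\bar z)^2r''(\bar z)\Var(\Delta^2)+O(N^{-5/2}).$$
Since $\E S_6=N^2\E q_1^3$, this gives the stated limit.

\emph{Step 3: the off-diagonal entries.} Take $l=2$, and put $z_{jk}=\xi_j^TB\xi_k$ and $\bar z=\E\tr B$. The Woodbury formula gives
$$P_{12}=\frac{z_{12}}{(1+z_{11})(1+z_{22})-z_{12}^2}.$$
The denominator is at least one, and both $z_{12}$ and $z_{jj}-\bar z$ are $O_*(N^{-1/2})$. So
$$P_{12}^3=\frac{z_{12}^3}{(1+\bar z)^6}-\frac{3z_{12}^3(z_{11}+z_{22}-2\bar z)}{(1+\bar z)^7}+O_*(N^{-5/2}).$$
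We have $\E[z_{12}^3\mid B,\xi_1]=\kappa_3\sum_i(B\xi_1)_i^3=O_*(N^{-2})$, and the same holds with $\xi_2$ in place of $\xi_1$. The middle term therefore has mean $O(N^{-5/2})$. By \eqref{B},
$$\E z_{12}^3=\kappa_3^2\,\E\sum_{i,j}B_{ij}^3=\kappa_3^2\,\frac p{(N-p)^3}+O(N^{-5/2}).$$
Multiplying by $N(N-1)$ gives the limit of $\E S_3$.

\emph{Step 4: variances.} Take $l=0$. The differential of $P$ is $(I-P)(dX)^TBX$ plus its transpose, so $\|dP\|_F\le2\|B\|^{1/2}\|dX\|_F$. The squared gradients of $S_3,S_4,S_6$ with respect to $X$ are thus at most $C\|B\|$ times
$$\sum_{\mu\ne\nu}P_{\mu\nu}^4=O_*(1),\qquad\sum_\mu q_\mu^2=O_*(1),\qquad N^2\sum_\mu q_\mu^4=O_*(N),$$
respectively. The Poincar\'e inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{far}

By duality, there is a $1$-Lipschitz function $\zeta$ with $\int\zeta f>\int\zeta\varphi+4\sqrt c$. For a subspace $V$, put
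$$\mathcal M(V)=\max\Big\{\frac1N\sum_\mu\zeta(x_\mu):\ x\in V,\ |x|=\sqrt N\Big\}.$$
The average inside is $N^{-1/2}$-Lipschitz in $x$. Rescaling the first row of $X$ and applying the law of large numbers gives $\mathcal M(\row(X))\ge\int\zeta f-o_{\Prob}(1)$.

For the Gaussian matrix, symmetrization and the contraction principle give
$$\E\max_{|o|=1}\frac1N\sum_\mu\zeta(\langle o,g_\mu\rangle)\le\int\zeta\varphi+2\sqrt{p/N}.$$
This maximum is an $N^{-1/2}$-Lipschitz function of $G$, so it differs from its mean by $o_{\Prob}(1)$. With probability tending to one, all singular values of $G$ lie within $2\sqrt p$ of $\sqrt N$. Rescaling $G^To$ to length $\sqrt N$ then changes the average by at most $2\sqrt{p/N}$. Hence
$$\mathcal M(\row(G))\le\int\zeta\varphi+4\sqrt c+o_{\Prob}(1).$$
The statistic $\mathcal M$ separates the two laws, so $d_N\to1$. \qed

\end{document}
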